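# Storing K-means Clusterings of Sparse Vectors with Tail Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroids of sparse vectors are dense, and they are usually shrunk by truncation or by hashing. We ask how many bits any rule needs in order to assign integer vectors with at most $s$ nonzero entries to $K$ clusters whose residual sum of squares is within a factor $1+\epsilon$ of optimal. Up to polylogarithmic factors, the worst-case answer is

$$K\cdot\min\left\{\frac1{\epsilon^2},\; s+\frac{\min\{(Ks)^{1/3},\sqrt s\}}{\epsilon}\right\}.$$

The upper bound comes from a randomized polynomial-time method that compresses any given clustering with a loss of at most $1+\epsilon$. The lower bound applies to every representation. It assumes that $K\ge2$, that $s$ exceeds an absolute constant, and that the number, dimension and entries of the vectors may be polynomial in $K/\epsilon$. In contrast, storing near-optimal centroids themselves takes about $Ks/\epsilon$ bits in high dimension.

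## 1 Introduction

A document contains few of the possible features, but the mean of many documents contains a great number of them. For this reason a K-means model for text is expensive to store even when every input is sparse.

Two remedies are standard. The first truncates each centroid to its largest entries (Manning et al., 2008). If inputs have $s$ nonzero entries, then $O(s/\epsilon)$ entries per centroid keep the objective within $1+\epsilon$. The second, proposed by Senuma (2011), is feature hashing. Senuma bounded the distortion of the objective for a fixed clustering, and later work on random projections showed that about $\epsilon^{-2}$ dimensions suffice for all clusterings (Makarychev et al., 2019). To our knowledge, the best available bound on the size of a model is therefore $K\min\{s/\epsilon,\epsilon^{-2}\}$ bits, up to logarithms.

These results analyze particular representations. They leave open how much memory the model really needs. In this paper we answer that question up to polylogarithmic factors. Let

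$$Q=\frac{\min\{(Ks)^{1/3},\sqrt s\}}{\epsilon},\qquad M=\min\{\epsilon^{-2},\,s+Q\}.\tag{1}$$

We show that about $M$ bits per cluster suffice (Theorem 4.6). We also show that about $M$ are necessary, when $K\ge 2$, $s$ is at least an absolute constant, and inputs of size polynomial in $K/\epsilon$ are allowed (Theorem 5.5). The table gives bits per cluster, with logarithms omitted.

| Sparsity | Earlier upper bound | Optimal, fixed $K$ | Optimal, $K\ge\sqrt s$ |
|---|---|---|---|
| $s\le\epsilon^{-1}$ | $s/\epsilon$ | $s^{1/3}/\epsilon$ | $\sqrt s/\epsilon$ |
| $\epsilon^{-1}\le s\le\epsilon^{-3/2}$ | $\epsilon^{-2}$ | $s^{1/3}/\epsilon$ | $\sqrt s/\epsilon$ |
| $\epsilon^{-3/2}\le s\le\epsilon^{-2}$ | $\epsilon^{-2}$ | $s$ | $\sqrt s/\epsilon$ |
| $s\ge\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

The square root comes from keeping the large entries of a centroid and hashing the remainder. The cube root uses the K-means objective itself. If many points lay just inside the boundary between two clusters, moving all of them across would shift the means and improve the objective. A good clustering therefore has few points that a small hashing error can misplace. This protection weakens when each cluster has more neighbors, and our lower bound shows that it weakens at exactly the rate in (1).

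All our bounds concern the stored model, not the working memory used to train it.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the dot product, $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Logarithms are to base 2, and constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. A vector is *$s$-sparse* if it has at most $s$ nonzero entries.

An *input* is a multiset of at most $N$ vectors in $\{-\Delta,\dots,\Delta\}^d$, each of them $s$-sparse. We assume $2\le K\le N$ and $0<\epsilon\le1/2$, and put $\Lambda=\log(Nd\Delta/\epsilon)$.

### 2.2 K-means

For clusters $\omega_1,\dots,\omega_K$ with sizes $n_k$ and means $\mu_k$, the residual and explained sums of squares are

$$\mathrm{RSS}=\sum_k\sum_{x\in\omega_k}\|x-\mu_k\|^2,\qquad \mathrm{ESS}=\sum_kn_k\|\mu_k\|^2 .$$

Empty clusters are allowed and ignored. We have $\mathrm{RSS}+\mathrm{ESS}=\sum_x\|x\|^2$. The least RSS is denoted by OPT. Because inputs are integral, an RSS is either $0$ or at least $1/2$.

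### 2.3 Model size

**Definition 2.1.** A *$B$-bit scheme* is a family of at most $2^B$ functions $f:\mathbb Z^d\to[K]$, called *models*, with the following property. For every input, some model $f$ yields clusters $\{x:f(x)=k\}$ with $\mathrm{RSS}\le(1+\epsilon)\mathrm{OPT}$. The *model size* $B^*$ is the least such $B$.

Models may be arbitrary functions. In particular, the definition covers truncated, quantized and hashed centroids, with the seed of any hash function counted as part of the model.

### 2.4 Hashing tricks and other compressions

Weinberger et al. (2009) defined the *hashed feature map*, whose $i$-th entry is $\sum_{j:h(j)=i}\xi(j)x_j$ for a hash function $h$ and a sign function $\xi$. The same map underlies the sketch of Charikar et al. (2002), whose error is governed by the small entries of a vector. Tai et al. (2018) stored the heavy weights of a linear classifier exactly and sketched the rest. We borrow this division into a head and a tail.

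Inaba et al. (1994) showed that the mean of $O(1/\epsilon)$ sampled points is a $(1+\epsilon)$-approximate centroid, which gives the bound $s/\epsilon$ above. Cohen et al. (2015) and Makarychev et al. (2019) analyzed dimension reduction for K-means, the latter reaching $O(\epsilon^{-2}\log(K/\epsilon))$ dimensions. Indyk and Wagner (2018) answered approximate nearest neighbor queries with about $\epsilon^{-2}$ bits per stored point. Zhu et al. (2024) and Cohen-Addad et al. (2025) studied a different object, namely summaries that evaluate the cost of every set of centers.

It is known that good clusterings avoid their own boundaries. Graf and Luschgy (2000) give this for optimal quantizers, and Telgarsky and Vattani (2010) for local optima of Hartigan's method. Levrard (2015) assumed a quantitative margin condition to obtain fast learning rates. We need a quantitative statement without assumptions on the data, and prove one in Lemma 4.3.

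We use the following theorem of Kane and Nelson (2014).

**Theorem 2.2.** *For $\alpha,\delta\in(0,1/2)$ there is a random linear map $\phi:\mathbb R^d\to\mathbb R^{m'}$, with $m'=O(\alpha^{-2}\log(1/\delta))$, such that for each fixed $x$,*

$$P\left(\big|\|\phi(x)\|^2-\|x\|^2\big|>\alpha\|x\|^2\right)\le\delta .$$

*The map is a scaled concatenation of hashed feature maps, specified by a seed of $O(\log(1/\delta)\log(dm'))$ bits.*

Define the bilinear error $E(a,b)=\langle\phi(a),\phi(b)\rangle-\langle a,b\rangle$. Applying the theorem to the sum and difference of two unit vectors shows that $|E(a,b)|\le\alpha\|a\|\|b\|$ with probability at least $1-2\delta$.

## 3 Method

Our method, *tail hashing*, takes an input and any partition of it into at most $K$ clusters. Here and in Section 4, $\epsilon$ is below a small absolute constant, and it is rescaled at the end.

If $\epsilon^{-2}\le s+Q$, ordinary hashing is enough. We take $\phi$ from Theorem 2.2 preserving every $\|x-\mu_k\|^2$ within $1\pm\epsilon$. We store its seed and the vectors $\phi(\mu_k)$, and label $x$ by minimizing the score $\|\phi(x)-\phi(\mu_k)\|^2$.

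Otherwise, we set $m=\max\{2s,\lceil432Q\rceil\}$ and perform four steps.

**Step 1: clear the boundaries.** For $j\ne k$ and $\gamma\ge0$, let

$$D_{jk}(x)=\|x-\mu_k\|^2-\|x-\mu_j\|^2,\qquad T_{jk}(\gamma)=\{x\in\omega_j:0<D_{jk}(x)\le\gamma\}.$$

While moving some $T_{jk}(\gamma)$ from $\omega_j$ to $\omega_k$ lowers the RSS by more than an $\epsilon/K^2$ fraction, make that move and update the means.

**Step 2: split the centroids.** Let $e_m(\mu)$ be the distance from $\mu$ to the set of $m$-sparse vectors. The *tail* $t(\mu)$ is obtained by clipping each entry of $\mu$ to $[-\tau,\tau]$, where $\tau=e_m(\mu)/\sqrt m$. Put $t_k=t(\mu_k)$. The *head* $u_k=\mu_k-t_k$ is a soft thresholding of $\mu_k$ (Donoho and Johnstone, 1994).

**Step 3: hash the tails.** Draw one map $\phi$, shared by all clusters, such that

$$|E(a,b)|\le\|a\|\|b\|/\sqrt m\tag{2}$$

whenever $a$ has the form $x-\mu_k$ (with $x$ in the input) or $\mu_j-\mu_k$, and $b$ has the form $t_k$ or $t_k-t_j$. There are at most $4N^4$ such pairs. With hash size $O(m\log N)$, a draw succeeds with probability at least $1/2$, and we repeat until one does.

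**Step 4: store the model.** Store the seed and, for each cluster, $u_k$, $\phi(t_k)$ and

$$o_k=\|\mu_k\|^2+2E(\mu_k,t_k)+\kappa_k,\qquad 
\kappa_k=\begin{cases}0&\text{if }K^2\le s,\\ \|t_k\|^2/(\epsilon m)&\text{if }K^2>s.\end{cases}$$

The label $f(x)$ is the first index minimizing the score

$$S_k(x)=o_k-2\langle x,u_k\rangle-2\langle\phi(x),\phi(t_k)\rangle .$$

In both branches, we round the stored numbers so that no score of an input vector changes by more than $\epsilon/N$. Each number then occupies $O(\Lambda)$ bits.

## 4 Analysis

We consider the second branch until the final theorem. Let $\omega_k$ and $\mu_k$ refer to the clusters after Step 1. Let $V_k$ be the contribution of $\omega_k$ to the RSS, and $V=\sum_kV_k$. The RSS of the clusters produced by the model is at most

$$W=\sum_x\|x-\mu_{f(x)}\|^2 ,$$

so it suffices to bound $W$. Expanding the unrounded score gives

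$$\|x\|^2+S_k(x)=\|x-\mu_k\|^2-2E(x-\mu_k,t_k)+\kappa_k .\tag{3}$$

We first show that a centroid of sparse vectors is close to a sparse vector.

**Lemma 4.1.** *If $m\ge2s$, then $n_k\,e_m(\mu_k)^2\le 2sV_k/m$.*

*Proof.* Consider a uniformly random vector of $\omega_k$. Let its $i$-th entry have mean $\mu_{k,i}$ and variance $v_i$, and be nonzero with probability $p_i$. Since $\sum_ip_i\le s$, every feature outside the $m$ most frequent has $p_i\le s/m\le1/2$. The Cauchy–Schwarz inequality gives $\mu_{k,i}^2\le p_i(v_i+\mu_{k,i}^2)$, so these features satisfy $\mu_{k,i}^2\le2sv_i/m$. Sum over them and use $\sum_iv_i=V_k/n_k$. □

Two nearby centroids must receive nearly the same hashing error. Cutting out the largest entries would not ensure this, since that operation is discontinuous. Clipping does ensure it.

**Lemma 4.2.** *Every head is $2m$-sparse. Moreover,*

$$n_k\|t_k\|^2\le4sV_k/m,\qquad\|t_j-t_k\|\le3\|\mu_j-\mu_k\|.$$

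*Proof.* Outside the $m$ largest entries of a vector $\mu$, the squares sum to $e_m(\mu)^2=m\tau^2$. Hence at most $2m$ entries exceed $\tau$ in absolute value, and $\|t(\mu)\|^2\le2e_m(\mu)^2$. The first inequality follows from Lemma 4.1.

Now let $\mu,\mu'$ have thresholds $\tau\le\tau'$. Distance to a set is 1-Lipschitz, so $\tau'-\tau\le\|\mu-\mu'\|/\sqrt m$. Raising the clipping level of $\mu$ from $\tau$ to $\tau'$ changes at most $2m$ entries, each by at most $\tau'-\tau$. Clipping at a fixed level is 1-Lipschitz. Thus $\|t(\mu)-t(\mu')\|\le(\sqrt2+1)\|\mu-\mu'\|$. □

Next we quantify what Step 1 achieves.

**Lemma 4.3.** *Let $\eta=\|\mu_j-\mu_k\|>0$. For every $\gamma\ge0$,*

$$\gamma\,|T_{jk}(\gamma)|\le\frac{32\gamma^2n_j}{\eta^2}+\frac{\epsilon V}{K^2}.$$

*If $\gamma\le\eta^2/16$, the same holds with $n_k$ in place of $n_j$.*

*Proof.* Let $b=|T_{jk}(\gamma)|$. The claim is immediate if $b=0$, and it follows from $b\le n_j$ if $\gamma>\eta^2/2$. Otherwise, let $\bar x$ be the mean of $T_{jk}(\gamma)$. The identities

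$$D_{jk}(x)=\eta^2-2\langle x-\mu_j,\mu_k-\mu_j\rangle=2\langle x-\mu_k,\mu_j-\mu_k\rangle-\eta^2$$

give $\|\bar x-\mu_j\|\ge\eta/4$ and $\|\bar x-\mu_k\|\ge\eta/2$. In particular $b<n_j$.

Moving $T_{jk}(\gamma)$ to $\omega_k$ with the centers held fixed costs at most $\gamma b$. Updating the two means then saves

$$R=\frac{b^2\|\bar x-\mu_j\|^2}{n_j-b}+\frac{b^2\|\bar x-\mu_k\|^2}{n_k+b}\ \ge\ \frac{b^2\eta^2}{16n_j}+\frac{b^2\eta^2}{4(n_k+b)}.$$

Since Step 1 has stopped, $R-\gamma b\le\epsilon V/K^2$.

If $b\le32\gamma n_j/\eta^2$, the first claim holds. If not, the first term gives $R\ge2\gamma b$, and so $\gamma b\le\epsilon V/K^2$.

For the second claim we may similarly assume $b>32\gamma n_k/\eta^2$. Then

$$\frac b{n_k+b}\ge\min\left\{\frac12,\frac b{2n_k}\right\}\ge\frac{8\gamma}{\eta^2},$$

and the second term gives $R\ge2\gamma b$. □

We can now bound $W$, beginning with the case that produces the cube root.

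**Lemma 4.4.** *If $K^2\le s$, then $W\le(1+O(\epsilon))V+O(\epsilon)$.*

*Proof.* Suppose that $x\in\omega_j$ receives the label $k$ and that $D_{jk}(x)>0$. Only such vectors contribute positively to $W-V$. Write $\eta=\|\mu_j-\mu_k\|>0$ and $\delta=\|t_j-t_k\|$. By (3), bilinearity and (2),

$$\begin{aligned}D_{jk}(x)&\le2E(x-\mu_k,t_k-t_j)+2E(\mu_j-\mu_k,t_j)+\frac{2\epsilon}N\\
&\le\left(\epsilon\|x-\mu_k\|^2+\frac{2\epsilon}N\right)+\frac{\delta^2}{\epsilon m}+\frac{2\eta\|t_j\|}{\sqrt m}.\end{aligned}$$

Therefore $D_{jk}(x)$ is at most one of the three numbers

$$3\epsilon\|x-\mu_k\|^2+\frac{6\epsilon}N,\qquad\gamma_{jk}=\frac{3\delta^2}{\epsilon m},\qquad\gamma'_{jk}=\frac{6\eta\|t_j\|}{\sqrt m}.$$

Summing over $x$, and omitting pairs with equal means, we obtain

$$W-V\le3\epsilon W+6\epsilon+\sum_{j\ne k}\Big(\gamma_{jk}|T_{jk}(\gamma_{jk})|+\gamma'_{jk}|T_{jk}(\gamma'_{jk})|\Big).\tag{4}$$

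We have $\delta\le3\eta$ and $m\ge432/\epsilon$, so $\gamma_{jk}\le\eta^2/16$. Hence Lemma 4.3 applies to $\gamma_{jk}$ with $n=\min\{n_j,n_k\}$. By Lemma 4.2,

$$n\delta^2\le2n_j\|t_j\|^2+2n_k\|t_k\|^2\le8s(V_j+V_k)/m .$$

It follows that

$$\frac{\gamma_{jk}^2\,n}{\eta^2}\le\frac{81\,n\delta^2}{\epsilon^2m^2}\le\frac{648\,s(V_j+V_k)}{\epsilon^2m^3},\qquad\frac{(\gamma'_{jk})^2n_j}{\eta^2}\le\frac{144\,sV_j}{m^2}.$$

By Lemma 4.3, the sum in (4) is at most

$$2\epsilon V+O\left(\frac{Ks}{\epsilon^2m^3}+\frac{Ks}{m^2}\right)V .$$

Since $K^2\le s$, we have $Q=(Ks)^{1/3}/\epsilon\ge K/\epsilon$. Thus $m^3\ge Ks/\epsilon^3$ and $m^2\ge sQ\ge Ks/\epsilon$, and both fractions are at most $\epsilon$. Rearranging (4) completes the proof. □

**Lemma 4.5.** *If $K^2>s$, then $W\le(1+O(\epsilon))V+O(\epsilon)$.*

*Proof.* By (2), $2|E(x-\mu_k,t_k)|\le\epsilon\|x-\mu_k\|^2+\kappa_k$. If $x\in\omega_j$ receives the label $k$, then (3) gives

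$$(1-\epsilon)\|x-\mu_k\|^2\le(1+\epsilon)\|x-\mu_j\|^2+2\kappa_j+2\epsilon/N .$$

Here $Q=\sqrt s/\epsilon$, so Lemma 4.2 yields $\sum_jn_j\kappa_j\le4sV/(\epsilon m^2)\le\epsilon V$. Sum over $x$. □

These lemmas give the upper bound.

**Theorem 4.6.** *Given an input and any partition of it into at most $K$ clusters, one can compute in expected polynomial time a model of $O(KM\Lambda^2)$ bits whose RSS is at most $1+\epsilon$ times that of the partition. In particular, $B^*=O(KM\Lambda^2)$.*

*Proof.* The bound $W\le(1+O(\epsilon))V+O(\epsilon)$ holds in the second branch by Lemmas 4.4 and 4.5. It holds in the first branch, with $V$ the given RSS, because each unrounded score is within $1\pm\epsilon$ of the squared distance.

If $V\ge1/2$, this gives $W\le(1+O(\epsilon))V$. If $V=0$, the centroids are integral, so $W$ is an integer below 1 and hence zero. Step 1 never increases the RSS. Dividing $\epsilon$ by a constant therefore gives the stated accuracy.

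In either branch, each cluster stores $O(M\log N)$ numbers and indices of $O(\Lambda)$ bits, and the seed has $O(\Lambda^2)$ bits. Each round of Step 1 examines at most $KN$ nonempty sets. There are $O(K^2\Lambda/\epsilon)$ rounds, because a positive RSS lies between $1/2$ and $Nd\Delta^2$. The other steps take expected polynomial time.

The bound on $B^*$ follows by starting from an optimal partition. □

## 5 Lower Bounds

We now construct inputs that hide many signs in their centroids, and show that every good model carries a constant fraction of that information. Points near the cluster boundaries act as random linear tests of the signs, as in one-way lower bounds for the gap Hamming problem (Jayram et al., 2008).

The difficulty is the effect used in Lemma 4.3. A model might ignore the tests and gain just as much by sending the boundary points to one side. To limit this gain, we include in each boundary point a document from each of its two clusters. The pulls that different neighbors exert on a centroid are then orthogonal.

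### 5.1 Hard inputs

We use two settings of parameters.

* **Setting I.** Let $\chi=0$, $r=\min\{s,\lfloor(50\epsilon)^{-2}\rfloor\}$, $q=A=1$ and $\theta=1/(100Kr)$. We require $r\ge100$.
* **Setting II.** Let $\chi=1$, $r=\lfloor s/3\rfloor$, $A=\lceil(\sqrt r/K)^{1/3}\rceil$ and $\theta=1/(200A^2)$. Let $q$ be the largest power of two not exceeding $1/(10^4\epsilon A\sqrt r)$. We require $r\ge8000^3$ and $q\ge1024$.

The features form $K$ blocks, each an $r\times q$ array. Fix a *secret* $\zeta\in\{\pm1\}^{K\times r\times q}$, and let $\zeta_v$ be its restriction to block $v$, with zeros elsewhere.

Let $\Pi$ be a pairwise independent family of maps $[r]\to[q]$, and let $\Sigma$ be a 4-wise independent family in $\{\pm1\}^r$, both with uniform marginals. The standard constructions from polynomials over finite fields give $|\Pi|\le(2rq)^2$ and $|\Sigma|\le(2r)^4$.

For $\pi\in\Pi$, the *document* $y_v(\pi)$ agrees with $\zeta_v$ on the cells $(i,\pi(i))$ and is zero elsewhere. For $j\in[q]$ and $\sigma\in\Sigma$, the *test* $z_v(j,\sigma)$ equals $A\sigma$ on column $j$ of block $v$ and is zero elsewhere.

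**Definition 5.1.** The weighted input $X_\zeta$ consists of the following points.

* For each $v$, the *core points* $y_v(\pi)$, with total weight 1.
* For each ordered pair $v\ne v'$, the *boundary points*
$$\chi\,\big(y_v(\pi)+y_{v'}(\pi')\big)+z_v(j,\sigma),$$
with total weight $\theta/(K-1)$.

Within each group, the weight is uniform over the indices $\pi$ or $(\pi,\pi',j,\sigma)$.

All these vectors are integral and $s$-sparse. In both settings $r\le\epsilon^{-2}$ and $q,A\le1/\epsilon$. After clearing the denominators of the weights, $X_\zeta$ is an ordinary input whose size, dimension and entries are at most $(K/\epsilon)^{O(1)}$. We keep the weights, and write $\int$ for the weighted sum over points.

In this section, $\mu_v=\zeta_v/q$ is the mean of core $v$. These means are orthogonal, and

$$\|\mu_v\|^2=\langle y_v(\pi),\mu_v\rangle=\frac rq,\qquad\langle z_v(j,\sigma),\mu_v\rangle=\frac{A\sqrt r}q\,Z,\qquad Z=\frac1{\sqrt r}\sum_i\sigma_i\zeta_{v,i,j}.\tag{5}$$

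Over a random $\sigma$ we have $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. Hölder's inequality then gives $2\,\mathbb EZ_+=\mathbb E|Z|\ge1/\sqrt3>1/2$.

Write each point as $x=\hat x+\nu(x)$. The *skeleton* $\hat x$ is $\mu_v$ for a core point and $\chi(\mu_v+\mu_{v'})$ for a boundary point. By pairwise independence, the covariance of a document is at most $I/q$ on its block, and it is zero if $q=1$. A test has mean zero and covariance $A^2I/q$ on its block. The parts of a boundary point are independent. Hence, for every unit vector $e$,

$$\int\langle\nu,e\rangle^2\le\rho,\qquad\text{where }\rho=\theta\text{ in Setting I, and }\rho=\frac{1+2\theta+\theta A^2}q\le\frac2q\text{ in Setting II.}\tag{6}$$

For a partition into $K$ clusters, let $P$ replace a vector-valued function on the points by its mean on each cluster. This is an orthogonal projection, and $\mathrm{ESS}=\int\|Px\|^2$. By (6) and the Cauchy–Schwarz inequality, each cluster contributes at most $\rho$ to $\int\|P\nu\|^2$, so

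$$\int\|P\nu\|^2\le K\rho.\tag{7}$$

### 5.2 Storing clusters

We first show that no partition gains much from the skeleton alone. Put $\beta=K\theta$ in Setting I and $\beta=2\theta/(K-1)$ in Setting II. In both cases $\beta\le1/2$.

**Lemma 5.2.** *Every partition into $K$ clusters satisfies*

$$\int\|P\hat x\|^2\le\frac rq\Big(K+(2\chi-1)K\theta+2\beta K\theta\Big).$$

*Proof.* Rescale so that the $\mu_v$ are orthonormal. Consider a nonempty cluster with weight $a_v\le1$ from core $v$, total core weight $a=\sum_va_v$, and boundary weight $b$. Let $Y$ be the weighted sum of its skeletons. Note that $\sum_va_v^2\le a^2-a(a-1)_+$.

In Setting I, $\|Y\|^2=\sum_va_v^2$, and $a^2\le(a+b)(a-b)+\beta b$ because $b\le\beta$.

In Setting II, two skeletons have dot product at most 1, unless both are boundary points of the same unordered pair $\{v,v'\}$, when it is 2. Each such pair has weight $\beta$. Skeletons from different cores are orthogonal. Thus $\|Y\|^2\le(a+b)^2+\beta b-a(a-1)_+$.

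In both settings, the contribution of the cluster is therefore

$$\frac{\|Y\|^2}{a+b}\le a+(2\chi-1)b+\frac{\beta b-a(a-1)_+}{a+b}.$$

We claim that the last fraction is at most $2\beta b+\beta(1-a)$. If $a\le1$, this follows from

$$\frac b{a+b}\le b+(1-a-b)_+\le b+1-a .$$

If $a>1$, then $\beta b/(a+b)\le\beta b$, and it remains to check that

$$(a-1)\left(\beta-\frac a{a+b}\right)\le\beta b .$$

When $a\ge b$, the left side is nonpositive. When $a<b$, it is at most $\beta a\le\beta b$.

The resulting bound $a+(2\chi-1)b+2\beta b+\beta(1-a)$ also holds for an empty cluster. Sum it over all $K$ clusters, using $\sum a=K$ and $\sum b=K\theta$. □

For a model $f$, write the mean skeleton of cluster $k$ as $\sum_v\lambda_{k,v}\mu_v$, taking zero for an empty cluster. Then $0\le\lambda_{k,v}\le1$ and $\sum_v\lambda_{k,v}\le2$. Define

$$\Gamma=\mathbb E\big[Z\,\lambda_{f(x),v}\big],$$

where $x$ is a random boundary point and $v$ is the block of its test.

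**Lemma 5.3.** *If $f$ has $\mathrm{RSS}\le(1+\epsilon)\mathrm{OPT}$ on $X_\zeta$, then $\Gamma\ge0.16$.*

*Proof.* Put $F=\frac rq\big(K+(2\chi-1)K\theta\big)$ and $G=K\theta A\sqrt r/q$. By (5), the only part of $\nu(x)$ that is not orthogonal to all the means is the test. Hence $\int\langle P\hat x,\nu\rangle=G\Gamma$. Expanding $\int\|P\hat x+P\nu\|^2$ and using Lemma 5.2 and (7), we find that the ESS of $f$ is at most

$$F+2\beta K\theta r/q+2G\Gamma+K\rho .$$

On the other hand, $\mathrm{OPT}\le\int\min_w\|x-\mu_w\|^2$. So the largest ESS is at least $\int\max_w\big(2\langle x,\mu_w\rangle-\|\mu_w\|^2\big)$. Choose $w=v$ for a core point, and the better of $v$ and $v'$ for a boundary point. By (5), the largest ESS is then at least $F+2G\,\mathbb EZ_+\ge F+G/2$.

The ESS of $f$ is within $\epsilon\,\mathrm{OPT}$ of the largest, so

$$2\Gamma\ge\frac12-\frac{2\beta\sqrt r}A-\frac{q\rho}{\theta A\sqrt r}-\frac{\epsilon\,\mathrm{OPT}}G .$$

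In Setting I, assigning each test to the mean of its own block shows $\mathrm{OPT}\le2rK\theta$. The three subtracted terms are at most $0.02$, $1/\sqrt r\le0.1$ and $2\epsilon\sqrt r\le0.04$.

In Setting II, $\mathrm{OPT}\le\int\|x\|^2=Kr\big(1+\theta(2+A^2)\big)\le2Kr$. Also $\beta\le4\theta/K$ and $A\le2r^{1/6}$. The three terms are at most

$$\frac{\sqrt r}{25A^3K}\le0.04,\qquad\frac{400A}{\sqrt r}\le0.1,\qquad400\,\epsilon qA\sqrt r\le0.04 .$$

In either setting $2\Gamma\ge0.32$. □

A single model can have this much correlation with only a small fraction of the secrets.

**Lemma 5.4.** *In either setting, if $N,d,\Delta$ are large enough to admit the inputs $X_\zeta$, then*

$$B^*\ge Krq/250-40K\log(K+1).$$

*Proof.* Fix a $B$-bit scheme. For each $\zeta$, choose a model $f$ with $\mathrm{RSS}\le(1+\epsilon)\mathrm{OPT}$ on $X_\zeta$. Round each $\lambda_{k,v}$ down to a multiple $\bar\lambda_{k,v}$ of $1/20$. Since $\mathbb E|Z|\le1$, Lemma 5.3 gives $\mathbb E[Z\bar\lambda_{f(x),v}]\ge1/10$. Each row of $\bar\lambda$ consists of at most 40 units of $1/20$, so there are at most $(K+1)^{40K}$ possible matrices $\bar\lambda$.

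By averaging, some pair $(\pi,\pi')$ keeps the expectation at least $1/10$ when we condition on it. Fix such a pair, and define

$$U_{v,i,j}=\mathbb E_{v',\sigma}\big[\sigma_i\,\bar\lambda_{f(x),v}\big],$$

where $x$ is the boundary point with indices $v,v',\pi,\pi',j,\sigma$. The functions $\sigma_i$ are orthonormal, so Bessel's inequality gives $\sum_iU_{v,i,j}^2\le1$. Therefore

$$\|U\|^2\le Kq,\qquad\langle U,\zeta\rangle\ge Kq\sqrt r/10 .$$

For any fixed $U$, Hoeffding's inequality shows that at most a fraction $e^{-Krq/200}$ of all secrets satisfy these two conditions. So at least $e^{Krq/200}$ different vectors $U$ occur as $\zeta$ varies.

In Setting I, $U$ is determined by $f$ and $\bar\lambda$, and the claim follows.

In Setting II, $U$ is determined by $f$, $\bar\lambda$, the pair $(\pi,\pi')$, and the at most $2Kr$ signs of $\zeta$ that appear in the documents $y_v(\pi)$ and $y_v(\pi')$. Hence

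$$B+40K\log(K+1)+4\log(2rq)+2Kr\ge Krq\,(\log e)/200 .$$

Here $2Kr\le Krq/512$ and $4\log(2rq)\le Krq/1000$, which gives the claim. □

We can now match Theorem 4.6.

**Theorem 5.5.** *There are absolute constants $s_0,c,C>0$ such that, if $K\ge2$, $s\ge s_0$ and $N,d,\Delta\ge(K/\epsilon)^C$, then*

$$\frac{cKM}{\log K}\le B^*\le CKM\Lambda^2 .$$

*If also $M\ge C\log K$, then $B^*\ge cKM$.*

*Proof.* We first show $B^*\ge K/4$. Consider the inputs formed by $K$ of the first $2K$ standard basis vectors. They have $\mathrm{OPT}=0$, so a good model must be injective on its input. The number of these inputs on which one model is injective is the product of its $K$ class sizes, which is at most $2^K$. Thus

$$2^{B^*}\ge2^{-K}\binom{2K}K\ge\frac{2^K}{2\sqrt K}\ge2^{K/4}.$$

Next we show

$$B^*\ge\Omega(KM)-O(K\log K).\tag{8}$$

Take $s_0=3\cdot8000^3$. In Setting II we have $\sqrt r/(\epsilon A)=\Theta(Q)$, and so $1/(\epsilon A\sqrt r)=\Theta(Q/s)$. If $Q/s$ exceeds a suitable constant, then $q\ge1024$ and $rq=\Omega(Q)=\Omega(M)$. Lemma 5.4 then gives (8).

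Otherwise $M=O(\min\{s,\epsilon^{-2}\})$. In that case either Setting I applies with $r=\Omega(M)$, or $M=O(1)$ and (8) is trivial.

Both lower bounds follow from (8) and $B^*\ge K/4$. The upper bound is Theorem 4.6. □

### 5.3 Storing centroids

For comparison, suppose that the stored bits must decode to centers $c_1,\dots,c_K\in\mathbb R^d$ with $\sum_x\min_k\|x-c_k\|^2\le(1+\epsilon)\mathrm{OPT}$. Under this stronger demand, truncation is essentially optimal.

**Proposition 5.6.** *Such centers can be stored in $O(Ks\Lambda/\epsilon)$ bits. If $s\ge8$ and $N,d\ge(Ks/\epsilon)^C$ for a suitable absolute constant $C$, then $Ks/(64\epsilon)-K\log K$ bits are necessary.*

*Proof.* Truncating optimal centroids to their $m$ largest entries adds at most $\sum_kn_ke_m(\mu_k)^2$ to the cost. Apply Lemma 4.1 with $m=\lceil4s/\epsilon\rceil$, and round to a sufficiently fine grid containing the integers.

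For the lower bound, use only the core points, with $r=s$ and with $q$ the largest power of two not exceeding $1/(2\epsilon)$. Then $\int\|x\|^2=Ks$ and $\mathrm{OPT}\le Ks-Ks/q$, and (7) holds with $\rho=1/q$. If $c(x)$ is the center nearest to $x$, the accuracy requirement gives

$$\int\big(2\langle x,c(x)\rangle-\|c(x)\|^2\big)\ge\frac{Ks}{2q}.$$

For the partition by nearest center, we also have

$$\int\left(2\langle\nu,c(x)\rangle-\tfrac12\|c(x)\|^2\right)\le2\int\|P\nu\|^2\le\frac{2K}q .$$

Subtracting, we find indices $k(v)$ such that

$$\sum_v\left(2\langle\mu_v,c_{k(v)}\rangle-\tfrac12\|c_{k(v)}\|^2\right)\ge\frac{Ks}{4q}.$$

Let $U$ agree with $q\,c_{k(v)}$ on block $v$. Then $2\langle U,\zeta\rangle\ge\|U\|^2/2+Ksq/4$, so $U\ne0$ and $\langle U,\zeta\rangle\ge\|U\|\sqrt{Ksq/8}$. By Hoeffding's inequality, one $U$ satisfies this for at most a fraction $e^{-Ksq/16}$ of the secrets. With $B$ stored bits there are at most $2^BK^K$ possible vectors $U$. The claim follows from $q\ge1/(4\epsilon)$. □

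## 6 Future Work

The logarithmic factors in Theorem 5.5 remain to be determined. Our constants, including $s_0$, are large, and the lower bound does not settle very small values of $s$. The hard inputs have signed entries, so binary or nonnegative data might admit smaller models. We have not evaluated tail hashing experimentally, and we do not know whether it can be trained efficiently in memory comparable to its output.

## 7 Conclusion

Under the assumptions of Theorem 5.5, we determined the worst-case size of a $(1+\epsilon)$-optimal K-means model for $s$-sparse data up to polylogarithmic factors. Truncation is essentially optimal if the centroids themselves are required, and ordinary hashing is essentially optimal for labeling when $s\ge\epsilon^{-2}$. For sparser data, hashing only the tails of the centroids improves on the bounds for both, and no other representation can improve on it by more than polylogarithmic factors.
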